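# Maximizing Multi-Information with Pair Interactions and One External Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Ay and Knauf on multi-information asserts that its global maximizers lie in the closure of an exponential family of pure pair interactions, of an explicit dimension $d$. We show that this statement is false, already for two units with two and three states. It becomes true for all unit sizes once a single external field parameter is added. The proof consists of one explicit formula and two short verifications. When the two largest units have equal size, the same proof gives the original statement. We also determine exactly for which unit sizes pure pair interactions suffice.

*Keywords:* multi-information, exponential family, pair interaction, external field.

## 1. Introduction

Two units are enough to show what is at issue. A pure pair interaction between them is a matrix $f$ with vanishing row and column sums, and it defines the Gibbs measure $q=e^f/Z$. For two binary units these measures fill an open segment, whose end points are the two maximizers of the mutual information.

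Now let the configuration sets be $\{1,2\}$ and $\{1,2,3\}$. Then $f(1,y)=t_y$ and $f(2,y)=-t_y$ with $t_1+t_2+t_3=0$. It follows that
$$q(1,1)^3\,q(2,1)=q(2,2)^2\,q(2,3)^2, \tag{1.1}$$
since both sides equal $e^{2t_1}/Z^4$. This identity passes to limits. The distribution
$$p=\tfrac12\delta_{(1,1)}+\tfrac14\delta_{(2,2)}+\tfrac14\delta_{(2,3)}$$
has the maximal mutual information $\ln 2$, but for it the two sides of (1.1) are $0$ and $1/256$. So $p$ cannot be approximated by pure pair interactions.

This contradicts the main theorem of Ay and Knauf [AK, Theorem 5.1], which therefore has no proof in its printed generality. We give a short proof of a corrected theorem that covers all unit sizes and uses one more parameter. We then decide when the external field can be avoided.

## 2. Notation

We write $[k]=\{1,\dots,k\}$. There are $N\ge2$ units with configuration sets $\Omega_i=[n_i]$, where $2\le n_1\le\dots\le n_N$. Their product is $\Omega$, and $X_i$ is the $i$th coordinate. The marginals of a vector $u\in\mathbb R^\Omega$, obtained by summing over the other coordinates, are written $u_i$, $u_{ij}$, and so on. Orthogonality refers to the standard scalar product, and $\mathbb R$ also denotes the constant functions.

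The Gibbs measure of $f\in\mathbb R^\Omega$ is
$$\exp(f):=\frac{e^f}{\sum_\omega e^{f(\omega)}}.$$
It does not change when a constant is added to $f$. An *exponential family* is the image $\exp(\mathcal T)$ of a linear or affine subspace $\mathcal T$.

The space $\widetilde{\mathcal I}_{\{i,j\}}$ of *pure pair interactions* consists of the functions of $(\omega_i,\omega_j)$ with vanishing row and column sums. The sum of these spaces over all pairs is $\widetilde{\mathcal I}^{(2)}$. An *external field* is a function of one coordinate. We mostly work with the star centred at the last unit,
$$\mathcal S:=\bigoplus_{i<N}\widetilde{\mathcal I}_{\{i,N\}},\qquad d:=\dim\mathcal S=(n_N-1)\sum_{i<N}(n_i-1).$$

Let $\Pi_if$ be the average of $f$ over all coordinates except the $i$th. Subtracting the row and column averages from a matrix leaves a pure interaction plus a constant. Hence every sum $f$ of functions of the pairs $(\omega_i,\omega_N)$ satisfies
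$$f-\sum_{i=1}^N\Pi_if\in\mathbb R+\mathcal S. \tag{2.1}$$

## 3. Low-Dimensional Exponential Families and the Maximization of Multi-Information

With $H_p$ denoting entropy, the multi-information of a probability distribution $p$ on $\Omega$ is
$$I(p)=\sum_{i=1}^N H_p(X_i)-H_p(X_1,\dots,X_N).$$
The search for small exponential families that approximate its maximizers began with Ay [Ay]. By a result of Matúš and Ay [MA], dimension at most $3\sum_i(n_i-1)+2$ suffices for all local maximizers, but that result does not control the order of interaction. Ay and Knauf studied this order for the set
$$\mathcal M:=\Big\{p:\ I(p)=\sum_{i<N}\ln n_i\Big\}.$$
Whenever $\mathcal M$ is nonempty, it is the set of global maximizers. Like their theorem, our results concern $\mathcal M$.

**Statement of Theorem 5.1 of [AK].** *Some exponential family $\mathcal F^*\subseteq\exp(\widetilde{\mathcal I}^{(2)})$ of dimension $d$ satisfies $\mathcal M\subset\overline{\mathcal F^*}$.*

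The argument in [AK] defines approximating measures by projecting certain functions orthogonally onto $\mathcal S$. It then computes their limit from the unprojected functions. This is where it fails, because the projection changes the Gibbs measure.

For units of equal size, Merkh and Montúfar [MM, Section 5] showed that $N-1$ pair marginals forming a connected graph determine a maximizer. They deduced that the family with these marginals as sufficient statistics approximates all maximizers. That family includes all external fields.

**Informal Version of Theorem 5.1.** *The pure pair interactions of the star, together with a field acting on one state of one unit, approximate every element of $\mathcal M$.*

Section 4 recalls the form of the maximizers, Section 5 states the results, and Section 6 proves them.

## 4. The Form of Global Maximizers

The following description is due to Ay and Knauf [AK, Lemma 4.1 and Theorem 4.3]. We include its short proof in Section 6.

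**Lemma 4.1.** *Every distribution satisfies $I(p)\le\sum_{i<N}\ln n_i$. Equality holds if and only if, for each $i<N$, the marginal $p_i$ is uniform and $X_i=\pi_i(X_N)$ almost surely for some map $\pi_i:\Omega_N\to\Omega_i$.*

For $p\in\mathcal M$ we fix such maps and put
$$w:=p_N,\qquad \Delta(\omega):=\big|\{i<N:\ \omega_i\ne\pi_i(\omega_N)\}\big|.$$
Then $p(\omega)=w(\omega_N)$ if $\Delta(\omega)=0$, and $p(\omega)=0$ otherwise. Uniformity of $p_i$ reads
$$w\big(\pi_i^{-1}(x)\big)=1/n_i\qquad(i<N,\ x\in\Omega_i). \tag{4.1}$$
In particular, each $\pi_i$ is onto.

## 5. Sufficiency of Pair Interactions for the Maximization of Multi-Information

Let $h$ be the indicator function of $\{\omega_1=1\}$. Our main result is the following.

**Theorem 5.1.** *For all unit sizes, the exponential family $\exp(\mathcal S+\mathbb Rh)$, of dimension $d+1$, contains $\mathcal M$ in its closure. If $n_N=n_{N-1}$, so does the family $\exp(\mathcal S)$ of dimension $d$.*

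The star, the zero-temperature limit and the term $\ln(w+1/m)$ in the proof come from [AK]. The simplification is to penalize configurations by $w\Delta$. By (4.1), this penalty produces no field on the first $N-1$ units, so no projection is needed. One further penalty cancels the field on the last unit.

The additional dimension cannot be saved in general, even with interactions that are not pure.

**Proposition 5.2.** *For two units of sizes $2$ and $3$, every exponential family containing $\mathcal M$ in its closure has dimension at least $3=d+1$.*

The next theorem says exactly when pure pair interactions suffice. It is not needed for Theorem 5.1.

**Theorem 5.3.** *Put $k=n_{N-1}$ and $n=n_N$.*

1. *If $n=2$ or $n<k(k-1)$, then $\mathcal M\subset\overline{\exp(\mathcal S)}$.*
2. *If $N\ge3$ and $k\ge3$, then $\mathcal M\subset\overline{\exp(\mathcal S+\widetilde{\mathcal I}_{\{1,N-1\}})}$.*
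3. *In all other cases, $\mathcal M\not\subset\overline{\exp(\widetilde{\mathcal I}^{(2)})}$.*

Thus the statement of [AK] holds as printed in case (1) and is false in case (3). For sizes covered only by (2), it holds with dimension $d+(n_1-1)(k-1)$. We do not know whether some other pure family of dimension $d$ suffices for those sizes.

**Examples 5.4.**

**(1) The Case of Two Units.** The statement of [AK] holds precisely when $n_1=n_2=2$ or $n_2<n_1(n_1-1)$. For $n_1=3$, it is true for $n_2=3,4,5$ and false for $n_2\ge6$.

**(2) The Case of $N$ Equal Units.** If all sizes equal $n$, no field is needed and $d=(N-1)(n-1)^2$. The approximating sequence constructed below reduces to $\exp(-m\Delta/n)$.

## 6. Proofs

**Proof of Lemma 4.1.** The chain rule gives
$$\sum_{i<N}\ln n_i-I(p)=\sum_{i<N}\big(\ln n_i-H_p(X_i)\big)+H_p(X_1,\dots,X_{N-1}\mid X_N).$$
All terms on the right are nonnegative. The $i$th vanishes exactly when $p_i$ is uniform. The last vanishes exactly when $X_1,\dots,X_{N-1}$ are almost surely functions of $X_N$. $\square$

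**Proof of Theorem 5.1.** Let $p\in\mathcal M$ and write $y=\omega_N$. Put $\chi(\omega)=1$ if exactly one of $\omega_1$ and $\pi_1(y)$ equals $1$, and $\chi(\omega)=0$ otherwise. For $m\in\mathbb N$ set
$$f_m(\omega):=\underbrace{\ln\big(w(y)+\tfrac1m\big)-m\,w(y)\,\Delta(\omega)}_{g_m(\omega)}\;-\;c_m(y)\,\chi(\omega),$$
where
$$c_m:=\frac{\Pi_Ng_m-\min\Pi_Ng_m}{\Pi_N\chi}\ge0.$$
The denominator is positive, since it equals $1/n_1$ or $1-1/n_1$.

*The measures $\exp(f_m)$ converge to $p$.* If $\Delta(\omega)=0$, then $\chi(\omega)=0$ and $e^{f_m(\omega)}=p(\omega)+1/m$. Otherwise $p(\omega)=0$ and
$$e^{f_m(\omega)}\le\tfrac1m\big(1+mw(y)\big)e^{-mw(y)}\le\tfrac1m.$$
Thus $e^{f_m}\to p$, and the normalizing constants tend to $1$.

*They belong to the family.* By (2.1), it suffices to show that $\Pi_if_m\in\mathbb R+\mathbb Rh$ for every $i$. The average $\Pi_Nf_m$ is constant by the choice of $c_m$. Let $i<N$. The only term of $g_m$ that involves $\omega_i$ is $-m\,w(y)\mathbf 1_{\{\omega_i\ne\pi_i(y)\}}$. By (4.1), its sum over $y$ is $-m(1-1/n_i)$, so $\Pi_ig_m$ is constant. Finally, $c_m\chi$ depends only on $h$ and $y$, so $\Pi_i(c_m\chi)\in\mathbb R+\mathbb Rh$.

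If $n_N=n_{N-1}$, then $\pi_{N-1}$ is a bijection and $w$ is uniform by (4.1). Since $\Pi_N\Delta$ is constant, we get $c_m=0$ and $f_m\in\mathbb R+\mathcal S$. $\square$

**Proof of Proposition 5.2.** We use the following standard fact [RKA, Proposition 8]. For an exponential family with sufficient statistic $T$, the supports of the distributions in its closure are the preimages under $T$ of the nonempty faces of the polytope $\operatorname{conv}T(\Omega)$. This polytope has the same dimension as the family.

The sets $B=\{(1,1),(2,2)\}$, $C=\{(1,1),(2,3)\}$ and $B\cup C$ are supports of maximizers. An intersection of faces is a face, so
$$B\cap C\subsetneq B\subsetneq B\cup C\subsetneq\Omega$$
gives a strictly increasing chain of four nonempty faces. The dimension is therefore at least $3$. $\square$

**Proof of Theorem 5.3.** For (1) and (2) we show that a maximizer is determined by its expectation values. This is the approach of [MM], except that only the pure parts of the pair marginals are available here. Let $p\in\mathcal M$, and let $\mathcal T\supseteq\mathcal S$ be the subspace named in the assertion.

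*Matching expectations.* There is a $q\in\overline{\exp(\mathcal T)}$ with $u:=q-p\perp\mathcal T$. This is classical [BN], and can be seen as follows. Let $\phi_m$ minimize
$$-\langle p,\ln\exp(\phi)\rangle+\|\phi\|^2/m$$
over $\phi\in\mathcal T$. Both terms are nonnegative, so comparison with $\phi=0$ gives $\|\phi_m\|^2\le m\ln|\Omega|$. Differentiating in a direction $g\in\mathcal T$ gives
$$\langle\exp(\phi_m)-p,g\rangle=-2\langle\phi_m,g\rangle/m\longrightarrow0.$$
Take for $q$ any limit point of $\exp(\phi_m)$. We must show that $q=p$.

*Sign conditions.* Put $a_i=n_iu_i$ and $b=a_N$. Each of these functions sums to zero. Whenever $\widetilde{\mathcal I}_{\{i,j\}}\subseteq\mathcal T$, we have
$$n_in_j\,u_{ij}(x,y)=a_i(x)+a_j(y). \tag{6.1}$$
Indeed, the difference of the two sides is a pure interaction that is orthogonal to all pure interactions of this pair.

Since $u\ge0$ wherever $\Delta>0$, it follows that $a_i(x)+b(y)\ge0$ for $i<N$ and $x\ne\pi_i(y)$. Let $a_i$ take its minimum $-\alpha_i\le0$ at $x_i$, and put $A_i=\pi_i^{-1}(x_i)$. For $y\notin A_i$, use this inequality with $x=x_i$. For $y\in A_i$, sum it over $x\ne x_i$. We obtain
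$$b\ge\alpha_i\ \text{ outside }A_i,\qquad b\ge-\frac{\alpha_i}{n_i-1}\ \text{ everywhere.} \tag{6.2}$$

It suffices to show that one $\alpha_i$ vanishes. In that case $b\ge0$, so $b=0$. Since no $A_j$ is all of $\Omega_N$, (6.2) then gives $\alpha_j=0$ and hence $a_j=0$ for every $j<N$. By (6.1), $q_{jN}=p_{jN}$ for every $j<N$. Thus $q$ is concentrated on $\{\Delta=0\}$ and has $q_N=w$, which means $q=p$.

**(1)** The case $n=2$ is contained in Theorem 5.1. Let $n<k(k-1)$ and $i=N-1$. At least $k-1$ points lie outside $A_i$, so (6.2) gives
$$0=\sum_yb(y)\ge(k-1)\alpha_i-\frac{n-k+1}{k-1}\,\alpha_i=\frac{k(k-1)-n}{k-1}\,\alpha_i.$$
Hence $\alpha_i=0$.

**(2)** Suppose that $\alpha_1,\alpha_{N-1}>0$. Name these two units $i$ and $j$ so that $\alpha_j/(n_j-1)\le\alpha_i/(n_i-1)$. The conditions on $u$ used below are preserved by positive scaling, so we may assume
$$\alpha_j=n_j-1,\qquad\alpha_i\ge n_i-1.$$
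Then $b\ge-1$ by (6.2). Define
$$v(y):=n_in_jn\,u_{ijN}(x_i,x_j,y),\qquad r(y):=(\alpha_i+\alpha_j)\big(b(y)-1\big)-v(y).$$
By (6.1), $\sum_yv(y)=-n(\alpha_i+\alpha_j)$, so $\sum_yr(y)=0$. Recall that $u(\omega)\ge0$ whenever $\omega_j\ne\pi_j(\omega_N)$.

For $y\in A_j$, this gives $u_{ijN}(x_i,x_j,y)\le u_{iN}(x_i,y)$, that is, $v(y)\le n_j(b(y)-\alpha_i)$. Hence
$$r(y)\ge(\alpha_i-1)\big(b(y)+\alpha_j\big)\ge0. \tag{6.3}$$

For $y\notin A_j$, it gives $u_{ijN}(x_i,x_j,y)\le u_{jN}(x_j,y)$, that is, $v(y)\le n_i(b(y)-\alpha_j)$. Here $b(y)\ge\alpha_j\ge1$, and $\alpha_i+\alpha_j\ge n_i$. Hence
$$r(y)\ge n_i(\alpha_j-1)\ge0. \tag{6.4}$$

So $r$ vanishes identically. Now (6.4) forces $n_j=2$. Therefore $n_i=k\ge3$ and $\alpha_i\ge2$, and (6.3) forces $b=-1$ on $A_j$. By (6.2), $A_j\subseteq A_i$. This is impossible, because $w(A_j)=1/2>1/k=w(A_i)$ by (4.1).

**(3)** In the remaining cases $n\ge\max\{3,k(k-1)\}$, and $N=2$ or $k=2$. In particular, $n_1=\dots=n_{N-1}=k$. Take $\pi_i(y)=\min\{y,k\}$ for all $i<N$, and a strictly positive distribution $w$ with $w(y)=1/k$ for $y<k$. By Lemma 4.1, these data define some $p\in\mathcal M$.

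As in (1.1), we use an implicit equation of the family; see [RKA, Theorem 4] for the general method. For $q\in\exp(\widetilde{\mathcal I}^{(2)})$, consider the nonnegative $k\times n$ matrix
$$L(x,y):=-\ln q(x,\dots,x,y).$$
The interactions with unit $N$ contribute matrices with vanishing row and column sums. Other pairs occur only if $k=2$. They contribute constants, because a pure $2\times2$ interaction has equal diagonal entries. Thus all rows and columns of $L$ have the same average $\mu$. Subtracting the sum of the first $k-1$ columns from the sum of the last row yields
$$\sum_{y\ge k}L(k,y)=\sum_{x,y<k}L(x,y)+\big(n-k(k-1)\big)\mu.$$

Suppose that $q\to p$. The left side stays bounded, because it involves only points in the support of $p$. On the other hand, $L(1,2)\to\infty$, and so $\mu\to\infty$. All terms on the right are nonnegative. For $k\ge3$ they include $L(1,2)$, and for $k=2$ the coefficient of $\mu$ is $n-2>0$. In both cases the right side is unbounded, a contradiction. $\square$
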